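\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{assumption}{Assumption}[section]
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}

\title{Optimal Convergence of a Discrepancy Principle for nonlinear ill-posed Operators under White Noise and the Tangential Cone Condition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study nonlinear ill-posed equations in Hilbert spaces with data corrupted by white noise. The operator has compact derivatives, the initial guess is close to a solution, and the only restriction on the nonlinearity is the tangential cone condition, with an arbitrary constant $\eta<1$. We construct a preconditioned Landweber iteration which chooses its discretization from the data, takes $O(\log(1/\delta))$ steps at noise level $\delta$, and selects its output by a discrepancy principle maximized over the discretization levels. Under sub-Gaussian noise its error is bounded in terms of the linearization at the unknown solution. It thereby attains the Gaussian minimax rates, adaptively and with no logarithmic loss, for polynomially ill-posed operators under H\"older source conditions of order $\nu\le1$ and for exponentially ill-posed operators under logarithmic source conditions. Two examples show that the linear theory does not simply carry over. Every fixed discretization of polynomial size may give only logarithmic rates for a polynomially ill-posed operator, and source conditions of order $\nu>1$ need not improve the rate of any method.
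\end{abstract}

\section{Introduction}

Let $\X$ and $\Y$ be real separable Hilbert spaces and let $F$ map an open subset of $\X$ into $\Y$. The problem is to recover a solution of
$$F(x)=\hat y$$
from the measurements $(y^\delta,y)=(\hat y,y)+\delta(Z,y)$, $y\in\Y$. The noise level $\delta\in(0,1/2]$ is known. The noise $Z$ is white, that is, $y\mapsto(Z,y)$ is a linear isometry from $\Y$ into the centered square integrable random variables. We call $Z$ sub-Gaussian if
\begin{equation}\label{eq:subg}
\E\,e^{(Z,y)}\le e^{\|y\|^2/2}\qquad\mbox{for all }y\in\Y.
\end{equation}
Examples are Gaussian white noise and independent random signs in any orthonormal basis. Write $B_r$ for the closed ball of radius $r$ around $0\in\X$.

\begin{assumption}\label{ass}
The operator $F$ is Fr\'echet differentiable at every $x\in B_2$, and $F'(x)$ is compact with $\|F'(x)\|\le1$. There is $\eta\in(0,1)$ such that
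\begin{equation}\label{eq:tcc}
\|F(x')-F(x)-F'(x)(x'-x)\|\le\eta\|F(x')-F(x)\|\qquad\mbox{for all }x,x'\in B_2 .
\end{equation}
\end{assumption}

The center $0$ plays the role of the initial guess. The center, the radius and the bound on $F'$ are normalizations, obtained by translation and scaling. Inequality \eqref{eq:tcc} is the tangential cone condition, the standard hypothesis for iterative regularization with noise of finite norm. It holds locally for several parameter identification problems \cite{HNS,KNS}. It implies
\begin{equation}\label{eq:two}
(1-\eta)\|F(x')-F(x)\|\le\|F'(x)(x'-x)\|\le(1+\eta)\|F(x')-F(x)\| .
\end{equation}
Hence, if $x\in B_1$ is a solution, the solutions in $B_2$ are the points of $x+\mathcal N(F'(x))$ in that ball. We denote the one of minimum norm by $\hat x$, and we set $K:=F'(\hat x)$. Then $\hat x\perp\mathcal N(K)$. The singular values of $K$ are denoted by $\sigma_1\ge\sigma_2\ge\dots$.

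For a linear operator with left singular vectors $u_j$, Jahn \cite{Jahn} combined spectral cut-off with the truncation level
\begin{equation}\label{eq:jahn}
\max_{m\in\N}\ \min\Big\{0\le k\le m~:~\sum_{j=k+1}^m(y^\delta,u_j)^2\le\tau^2m\delta^2\Big\}.
\end{equation}
He showed that this one rule is optimal in probability for both mildly and severely ill-posed problems. Three difficulties arise for nonlinear $F$. The operator $K$ is unknown, so it cannot supply the discretization. The cone condition is in general lost when $F$ is composed with a projection. Finally, a discretization taken from the derivative at an iterate depends on the noise, and $m$ noise components chosen in this way need not have norm of order $\sqrt m\delta$. Theorem \ref{th:fixed} will show that fixing the discretization in advance is no way out.

The following method overcomes these difficulties. Put
$$\kappa:=\frac{1+\eta}{1-\eta},\qquad\mu:=\frac1{4\kappa^3},\qquad J:=\big\lceil128\kappa^6\log(24\kappa^2)\big\rceil,\qquad\alpha_s:=2^{-s},$$
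and fix $\tau>1$. Start with $x_0^\delta:=0$ and $d_0:=\log_2(1/\delta)$. Stage $s=1,2,\dots$ has two parts.

\begin{enumerate}
\item Let $\sigma_{s,1},\dots,\sigma_{s,m_s}$ be the singular values of $F'(x_{s-1}^\delta)$ that exceed $\alpha_s$, with right singular vectors $v_{s,j}$. Set
$$d_s:=d_{s-1}+m_s,\qquad\delta_s:=\sqrt{d_s}\,\delta .$$
If $\tau\delta_s>\alpha_s$, set $S:=s-1$ and stop.
\item Let $x$ be the orthogonal projection of $x_{s-1}^\delta$ onto $V_s:=\operatorname{span}(v_{s,1},\dots,v_{s,m_s})$. Perform $J$ times the step
\begin{equation}\label{eq:step}
x\ \leftarrow\ x+\mu\sum_{j=1}^{m_s}\left[\Big(y^\delta-F(x),\frac{F'(x)v_{s,j}}{\sigma_{s,j}}\Big)\right]_s\frac{v_{s,j}}{\sigma_{s,j}},
\end{equation}
where $[\,\cdot\,]_s$ rounds to the nearest multiple of $\delta_s/\sqrt{m_s}$, upwards in case of a tie. Call the result $x_s^\delta$. If $m_s=0$, no step is made and $x_s^\delta=0$.
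\end{enumerate}

We regard $F(x_t^\delta)$ as the data discretized at level $t$. For $1\le t\le S$ let
\begin{equation}\label{eq:dp1}
k_{dp}^\delta(t):=\min\Big\{1\le k\le t~:~\|F(x_s^\delta)-F(x_t^\delta)\|\le\tau\sqrt{d_t}\,\delta\ \mbox{ for }k-1\le s\le t\Big\},
\end{equation}
with $k_{dp}^\delta(t):=t$ if the set is empty. The output is
\begin{equation}\label{eq:dp2}
x_{dp}^\delta:=x^\delta_{k_{dp}^\delta},\qquad k_{dp}^\delta:=\max_{1\le t\le S}k_{dp}^\delta(t).
\end{equation}
If $S=0$, or if some iterate leaves $B_1$, the method ends with $x_{dp}^\delta:=0$.

Step \eqref{eq:step} is a Landweber step with a spectral preconditioner that is frozen during the stage. For linear $F$, with $\mu=1$ and no rounding, it returns the spectral cut-off estimator with $m_s$ terms. The squared norm in \eqref{eq:dp1} is then the sum in \eqref{eq:jahn} with $k=m_s$ and $m=m_t$. The purpose of the rounding is to limit what the iterates, and hence the later discretizations, can learn about the noise.

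Rates require assumptions on the operator and on the solution. We call $F$ polynomially ill-posed if $\sigma_j(F'(x))^2\asymp j^{-q}$ for some $q>0$, and exponentially ill-posed if $\sigma_j(F'(x))^2\asymp e^{-aj}$ for some $a>0$, in both cases uniformly in $j\in\N$ and $x\in B_1$. The derivatives need not be Hilbert-Schmidt. With the constant $c_\eta$ of Theorem \ref{th:main}, the H\"older and logarithmic source sets are
\begin{align*}
\X_{\nu,\rho}&:=\big\{x\in B_{c_\eta}~:~x=(F'(x)^*F'(x))^{\nu/2}\xi,\ \|\xi\|\le\rho\big\},\\
\X^{\log}_{p,\rho}&:=\big\{x\in B_{c_\eta}~:~x=\big(1-\log(F'(x)^*F'(x))\big)^{-p/2}\xi,\ \|\xi\|\le\rho\big\},
\end{align*}
where $\nu,p,\rho>0$. The method uses none of $q,a,\nu,p,\rho$.

We turn to earlier work. For linear operators, rule \eqref{eq:jahn} was developed further in \cite{JahnOracle}, and in \cite{JahnLandweber} for Landweber iteration with discretization along the singular vectors. Adaptive mean square rates for linear filters are given in \cite{LiWerner}. For nonlinear operators and deterministic noise, Hanke, Neubauer and Scherzer \cite{HNS} proved convergence of Landweber iteration under \eqref{eq:tcc} with $\eta<1/2$, and rates under a stronger condition on $F'$. Rates for a Gauss-Newton method under cone conditions with a small constant are in \cite{KH}. Such results can be transferred to random noise of finite norm \cite{GHR}, which excludes white noise. Statistical noise models were treated for Tikhonov regularization in \cite{BiHM,WH} and for Newton-type methods in \cite{BaHM,HW}. The last two are closest to the present paper, and they achieve adaptivity through Lepski\u\i's principle. These statistical results use structure beyond \eqref{eq:tcc}, such as Lipschitz or factorization conditions on $F'$, or a smoothing property which lets one measure the noise in one fixed weak norm. We know of no earlier method with optimal rates under white noise and Assumption \ref{ass} alone.

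Several ingredients come from elsewhere. The maximization in \eqref{eq:dp2} is Jahn's idea. Newton steps with truncated singular value decompositions and multilevel iterations are discussed in \cite{KNS}, and the reuse of spectral preconditioners in \cite{HL}. The control of adaptively chosen measurements by counting the possible answers is the description length argument of adaptive data analysis \cite{Dwork}.

\begin{remark}\label{rem:cost}
Every completed stage satisfies $\sqrt{d_s}\,\delta\le\alpha_s$. Thus $S\le\log_2(1/\delta)$, and the maximum in \eqref{eq:dp2} runs over a finite set which the method determines itself. In total it uses at most $\log_2(1/\delta)+1$ truncated singular value decompositions, $J\log_2(1/\delta)$ steps and $J\delta^{-2}$ scalar measurements.
\end{remark}

\section{Main Results}

The first theorem needs neither a source condition nor a decay rate of the singular values. It is stated in terms of
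$$b(\alpha):=\alpha\big\|(K^*K+\alpha^2)^{-1/2}\hat x\big\|\qquad\mbox{and}\qquad H(\alpha):=\sum_{j:\,\sigma_j>\alpha}\log_2\frac{\sigma_j}{\alpha}.$$
These measure the approximation error and the dimension of the linearized problem at resolution $\alpha$.

\begin{theorem}\label{th:main}
For every $\eta\in(0,1)$ there is $c_\eta\in(0,1)$ with the following property. Let Assumption \ref{ass} hold, let $\|\hat x\|\le c_\eta$ and $\tau\ge1/c_\eta$, and let $Z$ be sub-Gaussian. Then, with probability at least $1-\delta^2$,
\begin{equation}\label{eq:oracle}
\|x_{dp}^\delta-\hat x\|\le170\kappa^3\tau\inf_{0<\alpha\le c_\eta}\left(b(\alpha)+\frac\delta\alpha\sqrt{H(\alpha)+\log_2(1/\delta)}\right).
\end{equation}
The right hand side also bounds $(\E\|x_{dp}^\delta-\hat x\|^2)^{1/2}$.
\end{theorem}

In particular the method regularizes. Its limit is the minimum norm solution, although nothing is assumed about how $\mathcal N(F'(x))$ varies with $x$.

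\begin{corollary}\label{cor}
Let Assumption \ref{ass} hold, and let $\|\hat x\|\le c_\eta$ and $\tau\ge1/c_\eta$. If $Z$ is sub-Gaussian, then $\E\|x_{dp}^\delta-\hat x\|^2\to0$ as $\delta\to0$. The same holds for arbitrary white noise if the method is run with $(\log(1/\delta))^{-1/3}$ in place of $\delta$.
\end{corollary}

Next we consider the two classical types of ill-posedness. We begin with the benchmark, a lower bound which holds for each individual operator. An estimator is any measurable function of the measurements.

\begin{theorem}\label{th:lower}
Let Assumption \ref{ass} hold, let $Z$ be Gaussian, and consider one of the following cases.
\begin{enumerate}
\item[(i)] $F$ is polynomially ill-posed, $0<\nu\le1$, and
$$\mathcal M:=\X_{\nu,\rho},\qquad R(\delta):=\rho^{\frac{q+1}{(\nu+1)q+1}}\delta^{\frac{\nu}{\nu+1+1/q}}.$$
\item[(ii)] $F$ is exponentially ill-posed, $p>0$, and
$$\mathcal M:=\X^{\log}_{p,\rho},\qquad R(\delta):=\rho\,(\log(1/\delta))^{-p/2}.$$
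\end{enumerate}
Then there is $c>0$, independent of $\rho$, such that for all small enough $\delta$ every estimator $x^\delta$ satisfies
$$\sup_{\hat x\in\mathcal M}\PP\big(\|x^\delta-\hat x\|\ge cR(\delta)\big)\ge\frac14 .$$
\end{theorem}

These are the orders found for linear operators in \cite{Jahn}. The discrepancy principle attains both.

\begin{theorem}\label{th:rates}
Let Assumption \ref{ass} hold, let $\tau\ge1/c_\eta$ and let $Z$ be sub-Gaussian. In both cases of Theorem \ref{th:lower} there is $C$, independent of $\rho$, such that for all small enough $\delta$
$$\inf_{\hat x\in\mathcal M}\PP\big(\|x_{dp}^\delta-\hat x\|\le CR(\delta)\big)\ge1-\delta^2\quad\mbox{and}\quad\sup_{\hat x\in\mathcal M}\sqrt{\E\|x_{dp}^\delta-\hat x\|^2}\le CR(\delta).$$
\end{theorem}

So in these cases the nonlinearity costs only a constant factor. The last two theorems show where the nonlinear problem differs from the linear one. First, the discretization has to depend on the data.

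\begin{theorem}\label{th:fixed}
Let $\eta\in(0,1)$ and $q>0$, and let $Z$ be Gaussian. There is a polynomially ill-posed $F$ with exponent $q$ which satisfies Assumption \ref{ass} and has the following property. For $0<\nu\le1$ and $\rho>0$ there are $c,\bar\delta>0$ such that for all $\delta\le\bar\delta$, all orthogonal projections $P$ in $\Y$ of finite rank $n\ge1$, and all estimators $x^\delta$ that use only $Py^\delta$,
$$\sup_{\hat x\in\X_{\nu,\rho}}\PP\left(\|x^\delta-\hat x\|\ge c\Big(\log\frac n\delta\Big)^{-\nu-\nu(\nu+1)q/2}\right)\ge\frac14 .$$
\end{theorem}

For this operator a fixed discretization needs dimension at least $\exp(\delta^{-c'})$, with some $c'>0$, to give any polynomial rate. By Remark \ref{rem:cost}, our method reaches the optimal rate with $O(\delta^{-2})$ measurements.

Second, the restriction to $\nu\le1$ cannot be removed under Assumption \ref{ass}. The rate for $\nu=1$ may be the best possible one for larger $\nu$ as well.

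\begin{theorem}\label{th:sat}
Let $\eta\in(0,1)$, $q,\rho>0$ and $\nu>1$, and let $Z$ be Gaussian. There are a polynomially ill-posed $F$ with exponent $q$ which satisfies Assumption \ref{ass}, and $c>0$, such that for all small enough $\delta$ every estimator $x^\delta$ satisfies
$$\sup_{\hat x\in\X_{\nu,\rho}}\PP\Big(\|x^\delta-\hat x\|\ge c\,\delta^{\frac1{2+1/q}}\Big)\ge\frac14 .$$
\end{theorem}

\begin{remark}
The proof of Theorem \ref{th:main} uses only linearity of $Z$ and \eqref{eq:subg}, so a larger sub-Gaussian constant can be absorbed in $\delta$. The proof of Theorem \ref{th:rates} uses only the upper bound on the singular values at the point $\hat x$. On the other hand, our constants are large and have not been optimized. In case (ii) we obtain the optimal order, but not the leading constant $1$ of the linear result in \cite{Jahn}. We also leave open whether the optimal rates persist for noise with only two finite moments.
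\end{remark}

\section{Proofs}

Two propositions are used throughout. The first controls the noise in the directions chosen by the method. We write $|\cdot|$ for the Euclidean norm and $e_j$ for the standard unit vectors. For a step of stage $s$ that starts at $x$, define on $\R^{m_s}$
$$W\theta:=\sum_{j=1}^{m_s}\theta_j\frac{v_{s,j}}{\sigma_{s,j}},\qquad T:=F'(x)W,$$
and let $T^*Z:=((Z,Te_j))_{j\le m_s}$. The step \eqref{eq:step} then reads
\begin{equation}\label{eq:step2}
x\leftarrow x+\mu W\zeta,\qquad\zeta:=\big[T^*(\hat y-F(x))+\delta T^*Z\big]_s ,
\end{equation}
and the rounding error has norm at most $\delta_s/2$. Fix $\Lambda=\Lambda(\eta)>0$ so large that
\begin{equation}\label{eq:Lambda}
\frac{\Lambda^2}{16\kappa^2}\ge5+\log J+J\log G,\qquad\mbox{where }G:=5(\Lambda+2).
\end{equation}

\begin{proposition}\label{prop:noise}
Let $Z$ be sub-Gaussian. There is an event $\Omega_\delta$ with $\PP(\Omega_\delta)\ge1-\delta^2$ on which the following holds. If $\|T\|\le2\kappa$ in a step of stage $s$ and in all earlier steps, then $|T^*Z|\le\Lambda\sqrt{d_s}$ in this step.
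\end{proposition}

\begin{proof}
The data enter the method only through the vectors $\zeta$. A \emph{history} is a finite list $w$ of grid vectors that can be substituted successively for $\zeta$ in \eqref{eq:step2}. We write $\ell(w)$ for the total number of their entries. A history determines, without reference to $Z$, whether another step follows. If so, it also determines $s$, $m_s$, $d_s$, $x$ and $T$ for that step, and $\ell(w)\le Jd_s$. Call a history \emph{plausible} if each of its steps satisfies
$$\|T\|\le2\kappa\qquad\mbox{and}\qquad|\zeta-T^*(\hat y-F(x))|\le(\Lambda+1)\delta_s .$$
The set of plausible histories is deterministic.

A ball of radius $(\Lambda+1)\sqrt m$ in $\R^m$ contains at most $G^m$ integer points. Indeed, the unit cubes centered at these points lie in a ball of radius $(\Lambda+2)\sqrt m$, whose volume is at most $(\sqrt{2\pi e}(\Lambda+2))^m$. Since the grid has width $\delta_s/\sqrt{m_s}$, a plausible history has at most $G^{m_s}$ plausible extensions by one step. Induction on $k$ gives
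\begin{equation}\label{eq:kraft}
\sum_{w\text{ plausible with }k\text{ steps}}G^{-\ell(w)}\le1\qquad\mbox{for all }k\ge0 .
\end{equation}

Fix a plausible history $w$ which is followed by a step with $\|T\|\le2\kappa$. As in \cite{HKZ}, take an independent standard Gaussian vector $g\in\R^{m_s}$. By \eqref{eq:subg},
$$\E\exp\Big(\frac{|T^*Z|^2}{16\kappa^2}\Big)=\E\exp\Big(\frac{(T^*Z,g)}{\sqrt8\,\kappa}\Big)\le\E\exp\Big(\frac{|g|^2}4\Big)=2^{m_s/2}.$$
Markov's inequality, \eqref{eq:Lambda} and $d_s\ge\max(1,m_s,\log(1/\delta))$ yield
\begin{equation}\label{eq:bad}
\PP\big(|T^*Z|>\Lambda\sqrt{d_s}\big)\le e^{-d_s(4+\log J+J\log G)}\le\frac{\delta^4}{J}\,G^{-\ell(w)} .
\end{equation}
Let $\Omega_\delta$ be the complement of the union of these events over all such $w$. No run has more than $J\log_2(1/\delta)$ steps, so \eqref{eq:kraft} gives $\PP(\Omega_\delta^C)\le\delta^4\log_2(1/\delta)\le\delta^2$.

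Now consider the actual run on $\Omega_\delta$. The empty history is plausible. If the current history is plausible and the next step has $\|T\|\le2\kappa$, then $\delta|T^*Z|\le\Lambda\delta_s$. By \eqref{eq:step2} the extended history is plausible again. The claim follows by induction.
\end{proof}

The second proposition compares the derivatives at two points in an arbitrary direction. The error term involves the distance of the images, which can be much smaller than the distance of the points.

\begin{proposition}\label{prop:comp}
Under Assumption \ref{ass}, for all $x,z\in B_1$ and $h\in\X$,
$$\|F'(x)h\|\le\kappa\big(\|F'(z)h\|+2\|F(x)-F(z)\|\,\|h\|\big).$$
\end{proposition}

\begin{proof}
We may assume $\|h\|=1$, so that $x+h\in B_2$. Put $r:=\|F(x)-F(z)\|$. Three applications of \eqref{eq:two} give
\begin{align*}
\|F'(x)h\|&\le(1+\eta)\big(\|F(x+h)-F(z)\|+r\big)\le\kappa\|F'(z)(x+h-z)\|+(1+\eta)r\\
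&\le\kappa\|F'(z)h\|+(\kappa+1)(1+\eta)r ,
\end{align*}
and $(\kappa+1)(1+\eta)=2\kappa$.
\end{proof}

Below we often apply \eqref{eq:two} together with $1/(1-\eta)\le\kappa$ and $1+\eta\le2$.

\subsection{Proof of Theorem \ref{th:main}}

We drop the superscript $\delta$ from the iterates and measure errors in the norms
$$\|h\|_\alpha:=\big(\|Kh\|^2+\alpha^2\|h\|^2\big)^{1/2}.$$
The function $b$ is nondecreasing and bounded by $\|\hat x\|$, and $b(\alpha)/\alpha$ is nonincreasing. The Cauchy-Schwarz inequality gives
\begin{equation}\label{eq:dual}
(\hat x,h)\le\frac{b(\alpha)}\alpha\|h\|_\alpha\qquad\mbox{for all }h\in\X .
\end{equation}
Define
$$C_0:=18\kappa^4+\Lambda+1,\qquad C_1:=2(96\kappa^4C_0+9\kappa^2),\qquad c_\eta:=\frac1{208\kappa^4C_1},$$
and let $E_s:=\alpha_sb(\alpha_s)+\delta_s$. Every stage $s\ge1$ that passes the test $\tau\delta_s\le\alpha_s$ satisfies
\begin{equation}\label{eq:Es}
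E_{s-1}\le4E_s\qquad\mbox{and}\qquad E_s\le2c_\eta\alpha_s .
\end{equation}

We first bound the error of all iterates.

\begin{proposition}\label{prop:stage}
On $\Omega_\delta$ no iterate leaves $B_1$, and for $0\le s\le S$
\begin{equation}\label{eq:inv}
\|x_s-\hat x\|_{\alpha_s}\le C_1E_s,\qquad\|F(x_s)-\hat y\|\le\kappa C_1E_s .
\end{equation}
Moreover, $m_s\le\#\{j:\sigma_j>\alpha_s/(2\kappa)\}$ for $1\le s\le S+1$.
\end{proposition}

\begin{proof}
The second bound in \eqref{eq:inv} follows from the first by \eqref{eq:two}. We prove the first by induction, and show along the way that $\|T\|\le2\kappa$ in every step. For $s=0$ we have $\|\hat x\|_1\le\sqrt2\|\hat x\|\le2b(1)$.

Let $s\ge1$ be a stage that passes the test. Write $\alpha:=\alpha_s$, $z:=x_{s-1}$ and $A:=F'(z)$, and let $\Pi$ be the orthogonal projection onto $V_s$. Consider
$$U_s:=\Big\{x~:~\|x-\hat x\|_\alpha\le\frac{\alpha}{8\kappa^2}\Big\}\subset B_1 .$$
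By \eqref{eq:Es}, this set contains every $x$ with $\|x-\hat x\|_\alpha\le13\kappa^2C_1E_s$. In particular it contains $z$, because the induction hypothesis gives $\|z-\hat x\|_\alpha\le4C_1E_s$.

For $x\in U_s$ we have $\|F(x)-\hat y\|\le\alpha/(8\kappa)$. Proposition \ref{prop:comp} therefore yields
\begin{equation}\label{eq:star}
\|F'(x)h\|\le\kappa\|F'(x')h\|+\frac\alpha2\|h\|\qquad\mbox{for }x,x'\in U_s,\ h\in\X .
\end{equation}
The choice $x=\hat x$, $x'=z$ gives
\begin{equation}\label{eq:norms}
\|h\|_\alpha\le3\kappa\max(\|Ah\|,\alpha\|h\|).
\end{equation}
The maximum equals $\|Ah\|$ for $h\in V_s$ and $\alpha\|h\|$ for $h\perp V_s$. Since $\alpha\|W\theta\|\le\|AW\theta\|=|\theta|$, applying \eqref{eq:star} to $x$ and $z$ in both orders shows
\begin{equation}\label{eq:cond}
\frac{|\theta|}{2\kappa}\le\|F'(x)W\theta\|\le2\kappa|\theta|\qquad\mbox{for }x\in U_s .
\end{equation}

\emph{The approximation error.} Let $\bar x:=\Pi\hat x$ and $h:=\hat x-\bar x$. By \eqref{eq:dual} and \eqref{eq:norms}, we have $\|h\|^2=(\hat x,h)\le3\kappa b(\alpha)\|h\|$. Using \eqref{eq:norms} once more,
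\begin{equation}\label{eq:bias}
\|\bar x-\hat x\|_\alpha\le9\kappa^2E_s,\qquad\|F(\bar x)-\hat y\|\le9\kappa^3E_s .
\end{equation}
If $m_s=0$, then $x_s=\bar x=0$ and the induction step is complete. So let $m_s\ge1$.

\emph{The Landweber steps.} Write the iterates of the stage as $x^i=\bar x+W\theta^i$ for $0\le i\le J$. As $x^0=\Pi z$, inequality \eqref{eq:two} gives
$$|\theta^0|\le\|A(z-\hat x)\|\le\kappa\|K(z-\hat x)\|\le4\kappa C_1E_s .$$
With $\gamma:=1/(128\kappa^6)$ we claim that
\begin{equation}\label{eq:claim}
|\theta^i|\le\big(4\kappa(1-\gamma)^iC_1+32\kappa^3C_0\big)E_s .
\end{equation}
This is true for $i=0$. Whenever it holds, \eqref{eq:norms} and \eqref{eq:bias} imply
\begin{equation}\label{eq:inner}
\|x^i-\hat x\|_\alpha\le3\kappa|\theta^i|+9\kappa^2E_s\le\Big(12\kappa^2(1-\gamma)^i+\frac12\Big)C_1E_s ,
\end{equation}
and hence $x^i\in U_s$.

Suppose that \eqref{eq:claim} holds up to some $i<J$. Then $T=F'(x^i)W$ has norm at most $2\kappa$ by \eqref{eq:cond}, so Proposition \ref{prop:noise} applies to this step. Put $u:=F(x^i)-F(\bar x)$. By \eqref{eq:step2},
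$$\theta^{i+1}=\theta^i-\mu T^*u+\mu\Delta,$$
where $\Delta$ is the sum of $T^*(\hat y-F(\bar x))$, $\delta T^*Z$ and the rounding error. Thus
$$|\Delta|\le18\kappa^4E_s+\Lambda\delta_s+\delta_s/2\le C_0E_s .$$
Since $T\theta^i=F'(x^i)(x^i-\bar x)$, the cone condition and \eqref{eq:cond} give
$$(T^*u,\theta^i)\ge(1-\eta)\|u\|^2\ge\frac{\|u\|^2}\kappa,\qquad\|u\|\ge\frac{\|T\theta^i\|}2\ge\frac{|\theta^i|}{4\kappa}.$$
Consequently,
$$|\theta^i-\mu T^*u|^2\le|\theta^i|^2-\Big(\frac{2\mu}\kappa-4\kappa^2\mu^2\Big)\|u\|^2=|\theta^i|^2-\frac{\|u\|^2}{4\kappa^4}\le(1-2\gamma)|\theta^i|^2 .$$
So $|\theta^{i+1}|\le(1-\gamma)|\theta^i|+\mu C_0E_s$. As $\mu/\gamma=32\kappa^3$, this proves \eqref{eq:claim} for $i+1$. Finally $12\kappa^2(1-\gamma)^J\le1/2$ by the choice of $J$, and \eqref{eq:inner} with $i=J$ is the first bound in \eqref{eq:inv}.

\emph{The dimensions.} We have seen that $x_{s-1}\in U_s$ for $1\le s\le S$. This also holds for $s=S+1$, because $\|x_S-\hat x\|_{\alpha_S}\le2C_1c_\eta\alpha_S$. For $S\ge1$ the latter follows from \eqref{eq:inv} and \eqref{eq:Es}, and for $S=0$ from $\|\hat x\|\le c_\eta$. Now \eqref{eq:star} and the min-max principle show that $\sigma_j(F'(x_{s-1}))\le\kappa\sigma_j+\alpha_s/2$. The bound on $m_s$ follows.
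\end{proof}

Next we show that the discrepancy principle does as well as the best of these bounds.

\begin{proposition}\label{prop:dp}
On $\Omega_\delta$ we have $\|x_{dp}^\delta-\hat x\|\le21\kappa^2\tau E_t/\alpha_t$ for all $1\le t\le S$.
\end{proposition}

\begin{proof}
Let $k:=k_{dp}^\delta$, and recall that $\tau\ge208\kappa^4C_1$. For $k=t$ the claim follows from \eqref{eq:inv}.

\emph{Case $k>t$.} There is $t'\ge k$ with $k=k_{dp}^\delta(t')$, and the condition in \eqref{eq:dp1} fails for $k-1\ge1$. Hence some $s$ with $k-2\le s\le t'$ satisfies
$$\tau\delta_{t'}<\|F(x_s)-F(x_{t'})\|\le\kappa C_1(E_s+E_{t'})\le2\kappa C_1\big(16\alpha_kb(\alpha_k)+\delta_{t'}\big).$$
Since $\tau\ge4\kappa C_1$, we get $\delta_k\le\delta_{t'}\le16\alpha_kb(\alpha_k)$. Then \eqref{eq:inv} yields
$$\|x_k-\hat x\|\le17C_1b(\alpha_k)\le17C_1E_t/\alpha_t .$$

\emph{Case $k<t$.} Here $k_{dp}^\delta(t)\le k<t$, so the inequality in \eqref{eq:dp1} holds for $s=k-1$ and $s=k$. Together with \eqref{eq:inv} this gives
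$$\|F(x_{k-1})-\hat y\|\le r,\qquad\|F(x_k)-\hat y\|\le r,\qquad\mbox{where }r:=2\tau E_t .$$
Let $A:=F'(x_{k-1})$, let $\Pi$ project onto $V_k$, and put $f:=x_k-\hat x$. Then $\|Kf\|\le2r$, and $\|f\|\le1$ because $x_k\in U_k$. Proposition \ref{prop:comp} gives $\|Af\|\le4\kappa r$, and therefore
$$\|\Pi f\|\le\frac{\|Af\|}{\alpha_k}\le\frac{4\kappa r}{\alpha_t}.$$
As $x_k\in V_k$, the vector $h:=(I-\Pi)\hat x$ equals $-(I-\Pi)f$. Hence $\|Ah\|\le\|Af\|$, and a second application of Proposition \ref{prop:comp} gives $\|Kh\|\le6\kappa^2r$. By \eqref{eq:dual} at the level $\alpha_t$,
$$\|h\|^2=(\hat x,h)\le b(\alpha_t)\Big(\|h\|+\frac{6\kappa^2r}{\alpha_t}\Big).$$
This implies $\|h\|\le b(\alpha_t)+6\kappa^2r/\alpha_t$. Adding the two parts, we obtain
$$\|f\|\le b(\alpha_t)+\frac{10\kappa^2r}{\alpha_t}\le21\kappa^2\tau\frac{E_t}{\alpha_t}.$$
\end{proof}

To finish the proof, fix $0<\alpha\le c_\eta$ and put $d:=H(\alpha)+\log_2(1/\delta)$. We claim that on $\Omega_\delta$
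\begin{equation}\label{eq:final}
\|x_{dp}^\delta-\hat x\|\le168\kappa^3\tau\big(b(\alpha)+\delta\sqrt d/\alpha\big).
\end{equation}
The error never exceeds $2$, so we may assume $\tau\delta\sqrt d\le\alpha$. Choose $t\ge1$ with $4\kappa\alpha\le\alpha_t<8\kappa\alpha$. For $s\le\min(t,S+1)$, Proposition \ref{prop:stage} gives
$$d_s-d_0\le\sum_j\#\{i\ge0~:~2^{i+1}\alpha<\sigma_j\}\le H(\alpha).$$
So $\tau\delta_s\le\alpha\le\alpha_s$ for these $s$. Since stage $S+1$ fails the test, it follows that $t\le S$. Moreover $E_t/\alpha_t\le8\kappa b(\alpha)+\delta\sqrt d/\alpha$, and Proposition \ref{prop:dp} proves \eqref{eq:final}.

The event $\Omega_\delta^C$ adds at most $2\delta$ to the root mean square error, and the infimum in \eqref{eq:oracle} is at least $\delta$. This completes the proof of Theorem \ref{th:main}.

\subsection{Proof of Corollary \ref{cor}}

Because $\hat x\perp\mathcal N(K)$, dominated convergence gives $b(\alpha)\to0$ as $\alpha\to0$. Also $H(\alpha)<\infty$ for each $\alpha>0$. So the right hand side of \eqref{eq:oracle} tends to zero with $\delta$.

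Now let $Z$ be arbitrary white noise and put $\tilde\delta:=(\log(1/\delta))^{-1/3}$. We view the data as $\hat y+\tilde\delta\tilde Z$ with $\tilde Z:=(\delta/\tilde\delta)Z$. Condition \eqref{eq:subg} was used only to bound $\PP(\Omega_\delta^C)$. In place of \eqref{eq:bad}, Chebyshev's inequality gives $\PP(|T^*\tilde Z|>\Lambda\sqrt{d_s})\le\delta^2/\tilde\delta^2$. All histories satisfy $\ell(w)\le J\tilde\delta^{-2}$. By \eqref{eq:kraft}, the exceptional event thus has probability at most
$$J\log_2(1/\tilde\delta)\,G^{J\tilde\delta^{-2}}\,\delta^2/\tilde\delta^2,$$
which tends to zero. Outside this event \eqref{eq:final} holds with $\tilde\delta$ in place of $\delta$, and on it the error is at most $2$.

\subsection{Proof of Theorem \ref{th:lower}}

We use two standard facts about Gaussian white noise, see \cite[Chapter 2]{Tsy}. Let $x^1,\dots,x^N$ have mutual distances at least $2\varepsilon$. For a given estimator, let $\pi_{\max}$ be the maximum of $\PP(\|x^\delta-\hat x\|\ge\varepsilon)$ over $\hat x\in\{x^1,\dots,x^N\}$. If all $F(x^i)$ lie in a ball of radius $\varrho$, then Fano's inequality gives
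\begin{equation}\label{eq:fano}
\pi_{\max}\ge1-\frac{\varrho^2/(2\delta^2)+\log2}{\log N}.
\end{equation}
For $N=2$, the Neyman-Pearson lemma gives
\begin{equation}\label{eq:twopoint}
\pi_{\max}\ge1/4\qquad\mbox{if }\|F(x^1)-F(x^2)\|\le\delta .
\end{equation}

The source condition at a point refers to the derivative at that same point. So the test points of the linear theory have to be corrected.

\begin{proposition}\label{prop:correct}
Let $V$ be spanned by right singular vectors of $F'(0)$ with singular values in $[\lambda_-,\lambda_+]\subset(0,1]$, and let $\Pi$ project onto $V$. Put $\alpha:=\lambda_-/(32\kappa)$ and let $0<r\le\lambda_-/(64\kappa^2\lambda_+)$. For each $x\in V\cap B_r$ there is $\tilde x\in B_r$ with
$$\|\Pi\tilde x-x\|\le r/8,\qquad\|F(\tilde x)-F(0)\|\le2\kappa\lambda_+r .$$
It is orthogonal to $\mathcal N(F'(\tilde x))$, and the positive singular values $\tilde\sigma_j$ and right singular vectors $\tilde v_j$ of $F'(\tilde x)$ satisfy
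\begin{equation}\label{eq:src}
\sum_j\big(1+\alpha^2/\tilde\sigma_j^2\big)(\tilde x,\tilde v_j)^2\le2r^2 .
\end{equation}
\end{proposition}

\begin{proof}
By \eqref{eq:two} and compactness of the derivatives, $F$ maps weakly convergent sequences in $B_2$ to norm convergent ones. Hence $\|F(\cdot)-F(x)\|^2+\alpha^2\|\cdot\|^2$ has a minimizer $\tilde x$ on $B_2$. Comparison with $x$ shows $\|\tilde x\|\le r$ and $\|F(\tilde x)-F(x)\|\le\alpha r$. The first order condition reads
$$\tilde x=F'(\tilde x)^*u,\qquad u:=\alpha^{-2}(F(x)-F(\tilde x)),\qquad\|u\|\le r/\alpha .$$
This proves the orthogonality and \eqref{eq:src}. Next, $\|F(x)-F(0)\|\le\kappa\lambda_+r$ by \eqref{eq:two}, which gives the bound on $\|F(\tilde x)-F(0)\|$. Finally, Proposition \ref{prop:comp} for the points $0$ and $x$ yields
$$\lambda_-\|\Pi(\tilde x-x)\|\le\|F'(0)(\tilde x-x)\|\le\kappa\big(2\alpha r+4\kappa\lambda_+r^2\big)\le\lambda_-r/8 .$$
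\end{proof}

Let $\lambda_j$ be the singular values of $F'(0)$. In both cases below $\lambda_+/\lambda_-$ stays bounded and $r\to0$ as $\delta\to0$. So for small $\delta$ the proposition applies and $r\le c_\eta$.

In case (i), let $m:=\lceil C'(\rho/\delta)^{2/((\nu+1)q+1)}\rceil$ with a large constant $C'$. Let $V$ correspond to the indices $m<j\le2m$, with $\lambda_-:=\lambda_{2m}$ and $\lambda_+:=\lambda_m$. Put $r:=\rho\alpha^\nu/\sqrt2$, so that $r\asymp R(\delta)$. Since $\nu\le1$, we have $\sigma^{-2\nu}\le\alpha^{-2\nu}(1+\alpha^2/\sigma^2)$ for all $\sigma>0$. Thus \eqref{eq:src} gives $\tilde x\in\X_{\nu,\rho}$.

By a comparison of volumes, $V\cap B_r$ contains $2^m$ points with mutual distances at least $r/2$. The corrected points have mutual distances at least $r/4$. With $\varrho:=2\kappa\lambda_mr$ we have $\varrho^2/(2\delta^2)\le m/8$ if $C'$ is large enough. For $m\ge4$, \eqref{eq:fano} gives $\pi_{\max}\ge1/2$ with $\varepsilon=r/8$.

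In case (ii), let $m$ be the first index with $\lambda_m\le\delta$, so that $\lambda_m\asymp\delta$. Let $V$ be spanned by the $m$-th singular vector, with $\lambda_\pm:=\lambda_m$. There is $C_p$ such that
$$(1-\log\sigma^2)^p\le C_p(1-\log\alpha^2)^p(1+\alpha^2/\sigma^2)\qquad\mbox{for }0<\sigma,\alpha\le1 .$$
Put $r:=\rho(2C_p)^{-1/2}(1-\log\alpha^2)^{-p/2}\asymp R(\delta)$, and take $x\in V$ of norm $r$. Then $0$ and $\tilde x$ belong to $\X^{\log}_{p,\rho}$. They satisfy $\|\tilde x\|\ge7r/8$ and $\|F(\tilde x)-F(0)\|\le2\kappa\delta r\le\delta$. The claim follows from \eqref{eq:twopoint}.

\subsection{Proof of Theorem \ref{th:rates}}

In case (i) we have
$$b(\alpha)\le\rho\sup_{\sigma>0}\frac{\alpha\sigma^\nu}{\sqrt{\sigma^2+\alpha^2}}\le\rho\alpha^\nu .$$
If $\sigma_j^2\le C'j^{-q}$ and $N:=(C'/\alpha^2)^{1/q}$, then $H(\alpha)\le\frac q2\sum_{j\le N}\log_2(N/j)\le qN$. Choose $\alpha:=(\delta/\rho)^{1/(\nu+1+1/q)}$. For small $\delta$ we have $\alpha\le c_\eta$ and $\log_2(1/\delta)\le N$. Both terms in \eqref{eq:oracle} are then bounded by a multiple of $\rho\alpha^\nu=R(\delta)$.

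In case (ii), splitting the spectrum at $\sigma^2=\alpha$ gives
$$b(\alpha)^2\le\rho^2\max\big(\alpha,(\log(1/\alpha))^{-p}\big).$$
Moreover $H(\alpha)=O(\log^2(1/\alpha))$. With $\alpha:=\sqrt\delta$ and $\delta$ small, the first term in \eqref{eq:oracle} is at most $2^{p/2}R(\delta)$. The second is $O(\sqrt\delta\log(1/\delta))$. All bounds are uniform in $\hat x\in\mathcal M$, so Theorem \ref{th:main} gives the result.

\subsection{Proof of Theorem \ref{th:fixed}}

We construct an operator whose derivatives share their right singular vectors, while the left singular vectors turn quickly with $x$. Let $\X:=\ell^2$, $\lambda_j:=j^{-q/2}/2$ and $D:=\operatorname{diag}(\lambda_j)$. Let $D_jx$ consist of the first $j-1$ entries of $Dx$, followed by zeros. We use the feature map of the Gaussian kernel,
$$\varphi:\ell^2\to\mathcal H:=\bigoplus_{k\ge0}(\ell^2)^{\otimes k},\qquad\varphi(v):=e^{-\|v\|^2/2}\big(v^{\otimes k}/\sqrt{k!}\big)_{k\ge0}.$$
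It is smooth and satisfies $(\varphi(v),\varphi(v'))=e^{-\|v-v'\|^2/2}$. Differentiating this identity shows that $\varphi'(v)$ is an isometry with range orthogonal to the unit vector $\varphi(v)$. With $\epsilon:=\eta/16$ and $\Y:=\ell^2(\N;\mathcal H)$ define
$$F(x):=\big(\lambda_jx_j\varphi_j(x)\big)_{j\in\N},\qquad\varphi_j(x):=\varphi(\epsilon D_jx/\lambda_j).$$
In this subsection $x_j$ denotes the $j$-th coordinate of $x$.

We first check Assumption \ref{ass}. Differentiating each component gives an operator $F'(x)$ with
$$\|F'(x)h\|^2=\sum_j\big(\lambda_j^2h_j^2+\epsilon^2x_j^2\|D_jh\|^2\big)=\sum_j\lambda_j^2\Big(1+\epsilon^2\sum_{i>j}x_i^2\Big)h_j^2 .$$
So for $x\in B_2$ its right singular vectors are the $e_j$, with singular values in $[\lambda_j,2\lambda_j]$. The $j$-th component of $F(x+h)-F(x)-F'(x)h$ is
$$\lambda_jh_j\big(\varphi_j(x+h)-\varphi_j(x)\big)+\lambda_jx_j\big(\varphi_j(x+h)-\varphi_j(x)-\varphi_j'(x)h\big).$$
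The two summands have norms at most $\epsilon|h_j|\|Dh\|$ and $2\epsilon|x_j|\|Dh\|$, and the second is $o(\|h\|)$ for each $j$. By dominated convergence, $F'(x)$ is the Fr\'echet derivative. For $x,x+h\in B_2$ the remainder has norm at most $8\epsilon\|Dh\|\le\frac\eta2\|F'(x)h\|$. This implies \eqref{eq:tcc}.

Now let $P$ have rank $n$, and put $m:=\lceil\log_2(2n/\delta^2)\rceil$. This number is large when $\delta$ is small, uniformly in $n$. Let $L>m$ be the smallest index with $\lambda_L\le\epsilon\rho\lambda_m^{1+\nu}/(2m)$. For large $m$ we have $\lambda_L\asymp m^{-1-(\nu+1)q/2}$. For $\omega\in\{-1,1\}^m$ set
$$x^{\omega,\pm}:=\frac{\rho\lambda_m^\nu}{2\sqrt m}\sum_{j=1}^m\omega_je_j\pm\frac{\rho\lambda_L^\nu}2e_L .$$
These points lie in $\X_{\nu,\rho}$ for large $m$. Their images satisfy
$$F(x^{\omega,+})-F(x^{\omega,-})=\rho\lambda_L^{1+\nu}\psi_\omega ,$$
where the unit vector $\psi_\omega\in\Y$ has $L$-th component $\varphi_L(x^{\omega,+})=\varphi_L(x^{\omega,-})$ and all other components zero.

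For $\omega\ne\omega'$ the arguments of $\varphi$ are at distance at least $\epsilon\rho\lambda_m^{1+\nu}/(\sqrt m\lambda_L)\ge2\sqrt m$. Hence $0\le(\psi_\omega,\psi_{\omega'})\le e^{-2m}$, and the Gram matrix of the $\psi_\omega$ has norm at most $2$. It follows that $\sum_\omega\|P\psi_\omega\|^2\le2n$. So some $\omega$ satisfies $\|P\psi_\omega\|^2\le2n2^{-m}\le\delta^2$.

For this $\omega$ and large $m$, the points $x^{\omega,\pm}$ are at distance $\rho\lambda_L^\nu$, while their images under $PF$ are at distance at most $\delta$. Applying \eqref{eq:twopoint} to $PF$ finishes the proof.

\subsection{Proof of Theorem \ref{th:sat}}

We perturb a linear operator so that the test points for $\nu=1$ become singular vectors of their own derivatives, with singular values at least $1/2$. Let $\X=\Y:=\ell^2$, keep $\lambda_j$ and $D$ from above, and put
$$F(x):=Dx+\psi(Dx)e_1 .$$
Here $\psi:\ell^2\to\R$ will be Fr\'echet differentiable with $\|\nabla\psi\|\le\eta/3$. Then $\|F'(x)h\|$ and $\|F(x+h)-F(x)\|$ both lie between $(1-\eta/3)\|Dh\|$ and $(1+\eta/3)\|Dh\|$. The linearization error is at most $(2\eta/3)\|Dh\|$. Thus $F$ satisfies Assumption \ref{ass} and is polynomially ill-posed with exponent $q$.

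Let $\epsilon\in(0,1)$ be a small constant and $\beta:=\min(c_\eta/2,\,2^{-\nu-1}\rho)$. For $m=2,4,8,\dots$, the Varshamov-Gilbert lemma \cite[Lemma 4.7]{Massart} provides at least $e^{m/8}$ vectors $\omega\in\{-1,1\}^m$ with mutual Hamming distances at least $m/4$. To each of them associate
$$v:=\frac{\epsilon\lambda_{2m}}{\sqrt m}\sum_{j=1}^m\omega_je_{m+j},\qquad x^v:=\beta(e_1+v).$$
Since $\|Dv\|\le\lambda_1\|v\|$, the intermediate value theorem gives $t\ge\lambda_1^2$ with
$$t=\lambda_1^2\big(1+\|v\|^2-\|Dv\|^2/t\big).$$
Set $g_v:=\lambda_1D^{-1}(v-D^2v/t)$. Then $\|g_v\|\le\epsilon$.

The points $Dx^v$ are distinct, and they accumulate only at $y_*:=\beta\lambda_1e_1$, which is not one of them. Choose pairwise disjoint closed balls around them with radii $0<r_v\le\|Dx^v-y_*\|^2/2$. Fix a smooth $\chi:\R\to[0,1]$ which equals $1$ near $0$ and vanishes on $[1,\infty)$, and define
$$\psi(y):=\sum_v\chi\Big(\frac{\|y-Dx^v\|^2}{r_v^2}\Big)(g_v,y-Dx^v).$$
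This function is smooth away from $y_*$, and $\psi(y)=O(\|y-y_*\|^2)$. So it is differentiable everywhere, with $\|\nabla\psi\|\le(1+2\sup|\chi'|)\epsilon$. We choose $\epsilon$ so that this is at most $\eta/3$.

By construction $F(x^v)=Dx^v$ and $F'(x^v)h=Dh+(Dg_v,h)e_1$. The equation for $t$ gives $F'(x^v)(e_1+v)=(t/\lambda_1)e_1+Dv$, and then
$$F'(x^v)^*F'(x^v)(e_1+v)=te_1+D^2v+\frac t{\lambda_1}Dg_v=t(e_1+v).$$
As $t\ge1/4$ and $\|x^v\|\le2\beta$, every $x^v$ belongs to $\X_{\nu,\rho}$.

For fixed $m$, the points $x^v$ have mutual distances at least $\beta\epsilon\lambda_{2m}$. Their images lie within $\varrho:=\lambda_m^2$ of $y_*$. Let $m$ be the smallest power of two with $\lambda_m^4/(2\delta^2)\le m/32$, so that $m\asymp\delta^{-2/(2q+1)}$. For small $\delta$ we have $m\ge32$, and \eqref{eq:fano} gives $\pi_{\max}\ge1/2$ with $\varepsilon=\beta\epsilon\lambda_{2m}/2\asymp\delta^{1/(2+1/q)}$. This proves Theorem \ref{th:sat}.

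\end{document}
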